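\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\cd}[1]{\langle #1\rangle}
\newcommand{\hE}{\widehat E}

\title{A Polynomial Time Approximation Scheme for Second Order\\
Denoising of Cyclic Images with Balanced Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Phase images can be restored by minimizing a functional that consists of a
quadratic data term and absolute cyclic differences of first and second order.
This functional, introduced by Bergmann, Laus, Steidl and Weinmann, is not
convex. The known guarantees for reaching its global minimum require slowly
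varying data and small regularization weights.

We show that the global minimum can be approximated within a factor
$1+\varepsilon$ in polynomial time, for every fixed $\varepsilon>0$, all data
and weights of any size. The only assumption is that the weights are balanced:
the horizontal and vertical penalties are comparable, and they dominate the
mixed weight, up to a fixed factor $\kappa$. For an image with $n$ pixels the
running time is $(2n/\varepsilon)^{O(\kappa^2/\varepsilon)}$ times a polynomial
in the input length. The main tool is a patching result which moves the values
of a cyclic image along a cut into a dictionary of polynomial size at small
cost. We also prove that, unless $\mathrm P=\mathrm{NP}$, the running time
cannot be polynomial in $1/\varepsilon$ as well, even for the pure second order
model with one fixed weight.
\end{abstract}

\section{Introduction}\label{sec:intro}

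Total variation (TV) denoising \cite{ROF} preserves edges, and adding second
order differences to the regularizer reduces its staircasing. For real-valued
images the resulting functionals are convex. In radar interferometry and hue
processing, however, the pixels lie on a circle. First order models for such
data, and for general manifolds, were developed in \cite{CS,LSKC,WDS}. Bergmann,
Laus, Steidl and Weinmann \cite{BLSW} defined absolute cyclic differences of
second order and proposed the functional
\begin{equation}\label{eq:J}
\begin{split}
J(x)=\frac12\sum\cd{x-f}^2&+\alpha_1\sum\cd{D_1x}+\alpha_2\sum\cd{D_2x}\\
&+\beta_1\sum\cd{D_1^2x}+\beta_2\sum\cd{D_2^2x}+\gamma\sum\cd{D_1D_2x}.
\end{split}
\end{equation}
Here the data $f$ and the unknown $x$ are $N\times M$ images with values in
$\T=\R/\Z$, the operators $D_1,D_2$ are forward differences, and $\cd t$ is the
distance from $t$ to the nearest integer. They proved that a cyclic proximal
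point algorithm converges to a global minimizer if neighboring data values are
close and the weights and step sizes are small. Their condition on the weights
forces the minimizer to lie within a small absolute $\ell^2$ distance of the
data, whatever the size of the image. What can be computed outside this regime
remained open.

The model was later extended to products of circles and vector spaces \cite{BW}
and to other manifolds \cite{BBSW}; the survey \cite{HW} discusses the lack of
global guarantees for second order functionals. More is known in first order.
Storath, Weinmann and Unser \cite{SWU} solve the one-dimensional $L^1$-TV
problem exactly. For images, Cremers and Strekalovskiy \cite{CS} relate cyclic TV
minimization to the NP-hard Potts problem. There are convex relaxations
\cite{CS,LSKC,Con,BB}, some of which are tight in experiments. If
$\beta_1=\beta_2=\gamma=0$, a factor $2+\varepsilon$ follows from standard
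metric labeling techniques \cite{KT,Ish}: open the circle at a random point and
compute a minimum cut. This fails in second order, because a plane wave has
vanishing cyclic second differences and acquires jumps when the circle is
opened. We are not aware of an earlier polynomial time algorithm with a bounded
approximation ratio for \eqref{eq:J} that covers all data and second order
weights of any size.

In this paper we give such an algorithm with ratio $1+\varepsilon$. We call
nonnegative weights \emph{$\kappa$-balanced}, where $\kappa\ge1$, if
\begin{equation}\label{eq:bal}
\max\{\alpha_1,\alpha_2\}\le\kappa\min\{\alpha_1,\alpha_2\},\qquad
\max\{\beta_1,\beta_2,\gamma\}\le\kappa\min\{\alpha_1+\beta_1,\alpha_2+\beta_2\}.
\end{equation}
This restricts neither the size of the weights nor the ratio between the two
orders. All weights with $\alpha_1=\alpha_2$ and $\beta_1=\beta_2\ge\gamma$ are
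$1$-balanced, which includes the one-dimensional model. All choices in the
experiments of \cite{BLSW} are $2$-balanced. For $\kappa$-balanced weights and
$n=NM$, Theorem~\ref{thm:main} produces an image with
\[
J(x)\le(1+\varepsilon)\min J\qquad\text{in time}\qquad
(2n/\varepsilon)^{O(\kappa^2/\varepsilon)},
\]
up to a factor polynomial in the input length. Theorem~\ref{thm:hard} shows that
there is no fully polynomial scheme unless $\mathrm P=\mathrm{NP}$.

The main difficulty is uniformity in the weights, which grow like $N$ and $N^2$
when a fixed continuous model is discretized on an $N\times N$ grid. Joining two
plane waves of different frequencies costs an amount of order $\beta$ per unit
length. Shifting arguments in the style of Baker \cite{Bak} therefore lead to
blocks whose size grows with the weights, and these are too large for exhaustive
search. We use instead recursive dissection and dynamic programming, as Arora
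\cite{Aro} and Mitchell \cite{Mit} did for the traveling salesman problem. The
new ingredient is Proposition~\ref{prop:patch}. It shows that the difference
between an optimal image and the current one can be changed near a cut, at small
cost, so that its values on the cut are described by $O(\log n)$ bits for fixed
$\varepsilon$ and $\kappa$. Modifying a map near a well-chosen slice is a
familiar device in the calculus of variations, see Luckhaus \cite{Luc}. Here it
has to be done with few bits and for differences of orders zero, one and two at
once, although the phase may wind arbitrarily often along the cut.

Section~\ref{sec:model} fixes the notation and treats two extreme cases.
Section~\ref{sec:line} contains three lemmas on cyclic signals, from which the
patching result is derived in Section~\ref{sec:patch}. The algorithm is analyzed
in Section~\ref{sec:alg}, and hardness is proved in Section~\ref{sec:hard}.
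Section~\ref{sec:concl} lists open questions.

\section{The cyclic model}\label{sec:model}

By \cite[Section 2]{BLSW}, the absolute cyclic differences of first and second
order are the wrapped ordinary differences. Hence \eqref{eq:J} is the functional
of that paper after the angles and weights are divided by $2\pi$ and the
functional by $4\pi^2$. We take data and weights to be rational in this
normalization. Running times omit a factor polynomial in the input length.

A sum without a range extends over all positions where the summand is defined.
We write $X\lesssim Y$ if $X\le CY$ with an absolute constant $C$. Constants in
$O(\cdot)$ are absolute as well. Put $J^*=\min J$, so that $J^*\le J(0)\le n/8$,
and let
\[
a=\max\{\alpha_1,\alpha_2\},\qquad b=\max\{a,\beta_1,\beta_2,\gamma\}.
\]
We assume $b>0$, since otherwise $f$ is optimal.

For a rectangle $B$ of pixels, $J_B$ is the sum of those terms of $J$ which
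involve only pixels of $B$. With the same convention we define
\[
E_B(u)=\sum_B\cd u^2+a\sum_{r=1}^2\sum_B\cd{D_ru}+b\sum_{r=1}^2\sum_B\cd{D_r^2u}.
\]
For $\kappa$-balanced weights we have $a\le\kappa\alpha_r$ and
$b\le\kappa(\alpha_r+\beta_r)$. Since $\sum_B\cd{D_r^2u}\le2\sum_B\cd{D_ru}$, it
follows that
\begin{equation}\label{eq:EJ}
E_B(y-x)\lesssim\kappa\bigl(J_B(x)+J_B(y)\bigr).
\end{equation}
For finitely supported $w\colon\Z^2\to\T$ let
$\hE(w)=E_{\Z^2}(w)+b\sum\cd{D_1D_2w}$. Then $\hE(w+w')\le2\hE(w)+2\hE(w')$. If
$w$ is supported in a rectangle $S$ of the image, the triangle inequality gives
\begin{equation}\label{eq:pert}
J_B(y+w)\le J_B(y)+J_S(y)+\hE(w)\qquad\text{for every rectangle }B.
\end{equation}

The next two lemmas will allow us to work with polynomially many phase values.

\begin{lemma}\label{lem:cap}
Given $\kappa$-balanced weights, one can compute $\kappa$-balanced weights of
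size at most $(2500n^2)^6$ whose functional $J'$ satisfies $J'\le J$. From any
$x$ one can then compute $\bar x$ with $J(\bar x)\le J'(x)$. Both computations
take polynomial time.
\end{lemma}

\begin{proof}
Let $P=2500n^2$. For some $t\in\{1,P,\dots,P^5\}$, none of the five weights lies
in $(t,Pt]$. Call the weights above $Pt$ large and replace them by $Pt$. This
preserves \eqref{eq:bal} and gives $J'\le J$.

For a cyclic signal indexed from $0$ put $\Pi_0x(i)=x(0)$,
$\Pi_1x(i)=i\,Dx(0)$ and $\Pi_2=\mathrm{Id}-\Pi_0-\Pi_1$, where $\Pi_1=0$ for
signals of length one. Let $r,s\in\{0,1,2\}$. If $r>s$, then $D^r\Pi_s=0$. If
$r\le s$, then each value of $\Pi_sx$ is an integer combination of the values of
$D^rx$, with coefficients bounded by four times the length of the signal.

Let $\bar x$ be the sum of $(\Pi_{s_1}\otimes\Pi_{s_2})x$ over those
$(s_1,s_2)$ for which no difference $D_1^{r_1}D_2^{r_2}$ with a large weight has
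$r_1\le s_1$ and $r_2\le s_2$. All differences with a large weight vanish on
$\bar x$. If $Z$ is the sum of their cyclic absolute values at $x$, then
$\max\cd{x-\bar x}\le144nZ$. The other terms of $J$ together have Lipschitz
constant at most $17tn$ for this distance. Hence
$J(\bar x)\le J'(x)-PtZ+2448\,tn^2Z\le J'(x)$.
\end{proof}

\begin{lemma}\label{lem:small}
One can compute in polynomial time an image $\hat x$ such that
$J(\hat x)\le(1+48\varepsilon)J^*$ whenever $0<\varepsilon\le\frac1{24}$ and
$J^*\le\varepsilon^2$.
\end{lemma}

\begin{proof}
For a real image $v$ define $\tilde J(v)$ from $J(f+v)$ as follows. Replace
$\cd v^2$ by $v^2$, and replace each difference term $\cd{Df+Dv}$ by $|t+Dv|$,
where $t\in[-\frac12,\frac12)$ represents $Df$. Then $J(f+v)\le\tilde J(v)$.
Minimizing $\tilde J$ is a rational convex quadratic program, which can be
solved exactly in polynomial time \cite{KTK}. Let $\hat x=f+\hat v$ for its
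solution $\hat v$.

Write a minimizer of $J$ as $f+v^*$ with $|v^*|\le\frac12$. Then
$|v^*|\le\sqrt2\varepsilon$, so each number $z=t+Dv^*$ satisfies
$|z|\le\frac12+6\varepsilon$. This implies
$|z|\le\frac{1+12\varepsilon}{1-12\varepsilon}\cd z\le(1+48\varepsilon)\cd z$,
and therefore $\tilde J(v^*)\le(1+48\varepsilon)J^*$.
\end{proof}

From now on $Q\ge2$ is a power of two, and
\[
\Gamma=Q^{-1}\Z/\Z,\qquad\zeta=(1+b)n/Q.
\]
Rounding at most $n$ pixel values down to $\Gamma$ changes $J$ and $\hE$ by
$O(\zeta)$.

\section{Unwrapping of cyclic signals}\label{sec:line}

For a real signal $p$ on an interval of integers let
\[
e(p)=\sum\cd p^2+a\sum|Dp|+b\sum|D^2p|.
\]
Only the first sum is wrapped. We begin by applying the averaging argument of
D\'avila and Ignat \cite{DI} to the differences of a signal.

\begin{lemma}\label{lem:lift}
Every cyclic signal $\phi$ has a real lifting $p$ with $|Dp|\le\frac34$ and
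\[
e(p)\le3\Bigl(\sum\cd\phi^2+a\sum\cd{D\phi}+b\sum\cd{D^2\phi}\Bigr).
\]
\end{lemma}

\begin{proof}
Choose $\theta$ uniformly in $[\frac14,\frac34]$ and take the lifting with
$Dp\in(\theta-1,\theta]$. Then $|Dp|\le\frac34$ and $|Dp|\le3\cd{D\phi}$. We have
$|D^2p|=\cd{D^2\phi}$ unless $\theta$ lies on a fixed shortest arc between the
two values of $D\phi$ concerned. This has probability at most $2\cd{D^2\phi}$,
and always $|D^2p|\le1$. So the bound holds in expectation, and hence for some
$\theta$.
\end{proof}

A signal that is close to zero on most of an interval may still wind around the
circle many times. The next lemma confines the winding to short subintervals.
Let $[t]=\lfloor t+\frac12\rfloor$ and $c_0=10^{-4}$. An \emph{edge} is a pair of
consecutive integers.

\begin{lemma}\label{lem:ramp}
Let $p$ be a real signal on an interval with $H\ge1$ edges such that
$|Dp|\le\frac34$ and $\sum\cd p^2\le c_0H$. Then there are edge-disjoint
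subintervals $A=[i_A,i_A+s_A]$, $s_A\ge1$, such that $[p]$ is constant across
every other edge, and the integers $\nu_A=[p(i_A+s_A)]-[p(i_A)]$ satisfy
\[
\sum_As_A\lesssim\sum\cd p^2,\qquad\sum_A|\nu_A|\lesssim\sum|Dp|,\qquad
\sum_A\frac{|\nu_A|}{s_A}\lesssim\sum|D^2p|.
\]
\end{lemma}

\begin{proof}
We use a Calder\'on--Zygmund stopping time. Give the edge $\{i,i+1\}$ the mass
$\cd{p(i)}^2+\cd{p(i+1)}^2$. The mean mass is at most $2c_0$. Bisect the set of
edges repeatedly, as evenly as possible, and stop at an interval $A$ as soon as
its mean mass exceeds $2c_0$. This mean is then at most $6c_0$. The first
estimate follows. Each remaining edge has mass at most $2c_0$, so $[p]$ changes
across it by at most $\frac34+2\sqrt{2c_0}<1$.

Let $\nu_A\ne0$ and $G=\max_A|Dp|$. Some point of $A$ has $\cd p\le\frac14$, and
at one endpoint $[p]$ differs from its value at that point. Hence
$\sum_A|Dp|\ge\frac14$, and
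\[
|\nu_A|\le1+\sum_A|Dp|\le5\sum_A|Dp|\le5s_AG.
\]
It remains to show $\sum_A|D^2p|\ge G/10$. Otherwise all slopes in $A$ have the
same sign and a modulus in $[\frac9{10}G,G]$. Let $\sigma=\lceil1/(8G)\rceil$.
Since $s_AG\ge\frac14$, there are at least $s_A/2$ pairs $i,i+\sigma$ in $A$.
Each has $\frac1{10}\le|p(i+\sigma)-p(i)|\le\frac34$, and thus
$\cd{p(i)}^2+\cd{p(i+\sigma)}^2\ge\frac1{200}$. So the mean mass of $A$ is at
least $\frac1{800}>6c_0$, a contradiction.
\end{proof}

A cyclic signal is \emph{affine} if it has the form
$\varphi(i)=c+\theta(i-k)$ with $c,\theta\in\T$ and $k\in\Z$. The second part of
the following lemma combines the arguments of Blum, Luby and Rubinfeld
\cite{BLR} and of Hyers \cite{Hy}.

\begin{lemma}\label{lem:aff}
Let $W$ be an interval of $H\ge2$ integers.
\begin{enumerate}
\item[i)] If $\varphi(i)=c+\theta(i-k)$ and $|i-k|\le H$ on $W$, then
\[
\max_W\cd\varphi\le\min\{1,\cd c+H\cd\theta\}\lesssim\frac1H\sum_W\cd\varphi.
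\]
\item[ii)] Let $\psi\colon W\to\T$ and $c_1,\dots,c_{H-1}\in\T$ satisfy
$\sum_{i<i'}\cd{\psi(i')-\psi(i)-c_{i'-i}}\le\delta H^2$. Then
$\sum_W\cd{\psi-\varphi}\lesssim\delta H$ for some affine $\varphi$.
\end{enumerate}
\end{lemma}

\begin{proof}
i) The first inequality is clear. For
$\sigma=\min\{\lfloor H/2\rfloor,\lfloor1/(2\cd\theta)\rfloor\}$ we have
$\cd{\varphi(i+\sigma)-\varphi(i)}=\sigma\cd\theta\gtrsim\min\{1,H\cd\theta\}$
for at least $H/2$ values of $i$. So $\min\{1,H\cd\theta\}$ is bounded by a
multiple of the mean of $\cd\varphi$. Moreover, $\cd c$ exceeds this mean by at
most $H\cd\theta$.

ii) Let $K=\lfloor H/2\rfloor$ and $\Delta_s(i)=\psi(i+s)-\psi(i)$. Applying the
hypothesis to the pairs $(i,i')$ and $(i+s,i'+s)$ gives
$\sum_{i,i'}\cd{\Delta_s(i)-\Delta_s(i')}\le4\delta H^2$. For $0\le s\le K$ there
are therefore $d_s\in\T$, with $d_0=0$, such that
\begin{equation}\label{eq:ds}
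\sum_i\cd{\Delta_s(i)-d_s}\le8\delta H.
\end{equation}
Averaging $\Delta_{s+t}(i)=\Delta_s(i)+\Delta_t(i+s)$ over $i$ yields
$\cd{d_{s+t}-d_s-d_t}\le\eta:=48\delta$ for $s+t\le K$. We may assume
$\eta<\frac18$, since otherwise the claim is trivial.

Choose real representatives with $d_0=0$ and $|d_{s+1}-d_s-d_1|\le\eta$. The
number $d_{s+t}-d_s-d_t$ is within $\eta$ of an integer, vanishes for $t=0$, and
changes by at most $2\eta$ when $t$ increases by one. Hence its modulus is at
most $\eta$. Put $\theta=d_K/K$, $v_s=d_s-s\theta$ and $V=\max|v_s|$. For
$s\le K/2$ we have $|v_{2s}-2v_s|\le\eta$, so $|v_s|\le(V+\eta)/2$. For all $s$
we have $|v_s+v_{K-s}|\le\eta$. Thus $V\le\eta+(V+\eta)/2$, that is, $V\le3\eta$.

By \eqref{eq:ds}, the signal $\chi(i)=\psi(i)-\theta i$ satisfies
$\sum_i\cd{\chi(i+s)-\chi(i)}\lesssim\delta H$ for $s\le K$. By the triangle
inequality this extends to all $s\le H-1$. Summing over $s$, we find $i'$ with
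$\sum_i\cd{\chi(i)-\chi(i')}\lesssim\delta H$.
\end{proof}

\section{Patching of cyclic images along a cut}\label{sec:patch}

Since second order differences involve three consecutive lines, a cut must
consist of two lines. Fix integers $m,g\ge1$ and $L\ge2$, and put
$h=\max\{2,\lceil L/m\rceil\}$. We consider the cut $S_0$, a strip $S$ around it,
and the set $U$ on which changes are allowed:
\begin{gather*}
S_0=\{-1,\dots,L+1\}\times\{0,1\},\qquad
S=\{-1,\dots,L+1\}\times\{-4h,\dots,4h\},\\
U=\{1,\dots,L-1\}\times\{-2h,\dots,2h\}.
\end{gather*}
We assume that $S$ has at most $n$ pixels. Let $T=\lfloor L/h\rfloor\le m$. The
\emph{knots} are $k_t=th$ for $0\le t<T$ and $k_T=L$. Consecutive knots have a
distance in $[h,2h)$. For $u\colon S\to\Gamma$ define
\begin{equation}\label{eq:Theta}
\Theta=hE_{S_0}(u)+E_S(u),\qquad
\Theta'=\begin{cases}bE_{S_0}(u)&\text{if }\Theta>gbh,\\0&\text{otherwise.}\end{cases}
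\end{equation}
We first treat the values $u(\cdot,0)$ and then the differences across the cut.
The dictionaries constructed below do not depend on $u$.

\subsection{Values along the cut}

\begin{lemma}\label{lem:values}
One can list in time $2^{O(m)}(nQ)^{O(1)}$ a set $\mathcal P$ of $\Gamma$-valued
signals with the following property. For every $u\colon S\to\Gamma$ there is
$w_1\colon\Z^2\to\T$, supported in $U$, such that
\[
(u+w_1)(\cdot,0)\in\mathcal P,\qquad w_1(\cdot,0)=w_1(\cdot,1),\qquad
\hE(w_1)\lesssim hE_{S_0}(u).
\]
\end{lemma}

\begin{proof}
\emph{1. The dictionary.} Consider the signals
$p\colon\{-1,\dots,L+1\}\to Q^{-1}\Z$ with $p(0)\in[0,1)$ and $|Dp|\le\frac34$.
For a power of two $q\in[1/Q,n]$, the \emph{$q$-signature} of $p$ consists of the
exact values at $-1,0,L,L+1$ and the integers $z_t=\lfloor p(k_t)/q\rfloor$,
$0\le t<T$. It is \emph{admissible} if
\[
\sum_{t=1}^{T-2}|z_{t+1}-2z_t+z_{t-1}|^{1/2}\le C_1T,
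\]
where $C_1$ is an absolute constant fixed in step 2. The number of possible
sequences of second differences is at most
$\exp(C_1T)\bigl(\sum_{d\in\Z}\exp(-|d|^{1/2})\bigr)^T=2^{O(m)}$, and they can be
listed entry by entry. For every $q$ and every admissible signature that is
attained, compute a minimizer of $e$ among the signals with this signature. This
is a shortest path problem whose states are pairs of consecutive values, and it
takes time $(nQ)^{O(1)}$. Let $\mathcal P$ consist of these minimizers modulo one.

\emph{2. Choice of the precision.} Let $p$ be the lifting of $u(\cdot,0)$ from
Lemma~\ref{lem:lift} with $p(0)\in[0,1)$. Put $\bar e=e(p)/T$, so that
$T\bar e\le3E_{S_0}(u)$. If $\bar e=0$, then $p=0\in\mathcal P$ and we take
$w_1=0$. Otherwise set
\begin{equation}\label{eq:q}
q_*=\min\Bigl\{\frac{h\bar e}{ah+b},\ \frac12+\frac{\bar e^2}{1+b}\Bigr\},
\end{equation}
and let $q$ be the largest power of two in $[1/Q,n]$ with $q\le\max\{q_*,1/Q\}$.
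We claim that the $q$-signature of $p$ is admissible.

For $1\le t\le T-2$ let $\Delta_t=p(k_{t+1})-2p(k_t)+p(k_{t-1})$, and let $e_t$
be the energy $e$ of $p$ restricted to $[k_{t-1},k_{t+1}]$. Then
$\sum e_t\le3T\bar e$. On this interval $|\Delta_t|\le\sum|Dp|$ and
$|\Delta_t|\le h\sum|D^2p|$, so
\begin{equation}\label{eq:D1}
(ah+b)|\Delta_t|\le he_t.
\end{equation}
We also have
\begin{equation}\label{eq:D2}
|\Delta_t|\lesssim1+e_t\min\{1,e_t/b\}\lesssim1+\frac{e_t^2}{1+b}.
\end{equation}
Indeed, if $e_t>c_0h$, this follows from $|\Delta_t|\le h\min\{2,e_t/b\}$.
Otherwise Lemma~\ref{lem:ramp} applies to both halves of the interval. The
increment of $p$ over either half is at most
$1+\sum|\nu_A|\le1+(\sum s_A)\max(|\nu_A|/s_A)$ in modulus. Here
$\sum s_A\lesssim e_t$ and $|\nu_A|/s_A\lesssim\min\{1,e_t/b\}$, which proves
\eqref{eq:D2}.

By \eqref{eq:q}--\eqref{eq:D2} we have $|\Delta_t|/q_*\lesssim1+(e_t/\bar e)^2$.
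Since $q\ge\frac12\min\{q_*,n\}$ and $|\Delta_t|\le2n$, it follows that
$|z_{t+1}-2z_t+z_{t-1}|^{1/2}\lesssim1+e_t/\bar e$. Summation proves the claim
for a suitable $C_1$.

Let $p'$ be the stored minimizer with the same signature, and let $r=p'-p$. Then
$e(p')\le T\bar e$, and $r$ vanishes at $-1,0,L,L+1$. We extend $r$ by zero.
Moreover, $|r(k_t)|\le q_*$ at all knots: either $q\le q_*$, or $q=1/Q$ and
$r(k_t)=0$. It remains to extend $r$ from the two lines of the cut to $U$ at cost
$O(hT\bar e)$. We write $j^*=\max\{-j,j-1\}$ for the distance from $j$ to
$\{0,1\}$.

\emph{3. Extension by damping.} Let $v\colon\Z\to\R$ be supported in
$\{1,\dots,L-1\}$ and satisfy
\begin{equation}\label{eq:v}
|v(k_t)|\le q_*\ \text{ for all }t,\qquad
\sum\min\{1,v^2\}+a\|Dv\|_1+b\|D^2v\|_1\lesssim T\bar e.
\end{equation}
Put $w_v(i,j)=(1-j^*/h)_+\,v(i)$. Then
\[
\hE(w_v)\lesssim h\sum\min\{1,v^2\}+a\bigl(h\|Dv\|_1+\|v\|_1\bigr)
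+b\bigl(h\|D^2v\|_1+\|Dv\|_1+h^{-1}\|v\|_1\bigr).
\]
Between consecutive knots, compare $v$ with its value at a knot and $Dv$ with its
mean. This gives $\|v\|_1\lesssim Thq_*+h\|Dv\|_1$ and
$\|Dv\|_1\lesssim Tq_*+h\|D^2v\|_1$. Hence
\[
\hE(w_v)\lesssim hT\bar e+Tq_*(ah+b)\lesssim hT\bar e.
\]
If $\bar e\ge h$, then $L\lesssim T\bar e$. So $v=r$ satisfies \eqref{eq:v}, and
we take $w_1=w_r$.

\emph{4. Extension by transport.} Let $\bar e<h$. Now $r$ may be close to a
nonzero integer on long intervals, and damping it would create too large a data
term. We first move its windings to the knots.

Call an interval $I=[k,k']$ between consecutive knots \emph{light} if
Lemma~\ref{lem:ramp} applies on $I$ to both $p$ and $p'$. The other intervals
have total length $O(T\bar e)$. On a light interval let $\nu=[p']-[p]$ and form
a list of subintervals with integer heights. It contains the intervals of
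Lemma~\ref{lem:ramp} for $p'$ with their heights $\nu_A$, and those for $p$ with
the signs of their heights reversed. If $\nu(k')\ne0$, we add the interval
$[k'-\lceil\bar e\rceil,k']\subset I$ with height $-\nu(k')$.

The last case requires $q\ge1$, because for $q\le\frac12$ the signature
determines $[p(k')]$. Then $q_*\ge1$, and \eqref{eq:q} gives
$\bar e^2\ge\frac12$, $aq_*\le\bar e$ and $bq_*\le2\bar e^2$. Also
$|\nu(k')|\le2q_*$. So each added interval contributes $O(\bar e)$ to the
following sum, and Lemma~\ref{lem:ramp} bounds the rest. Summing over all lists,
we obtain
\begin{equation}\label{eq:rampcost}
\sum_A\Bigl(s_A+a|\nu_A|+b\frac{|\nu_A|}{s_A}\Bigr)\lesssim T\bar e.
\end{equation}

For $A$ in the list of $[k,k']$ let $c_A=i_A-k\in[0,2h)$ and
$R_A(i)=\min\{1,(i-i_A)_+/s_A\}$. Define
\[
w_A(i,j)=\nu_A\bigl(R_A(i)-R_A(i+(c_A-j^*)_+)\bigr).
\]
This function vanishes unless $k<i<k'$ and $j^*<2h$. It is an integer outside a
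set of $O(hs_A)$ pixels. Its first differences have $\ell^1$ norm
$O(h|\nu_A|)$. The shift $(c_A-j^*)_+$ is piecewise affine in $j$, with slopes
$0,\pm1$ and at most four kinks. Hence the second differences, including the
mixed ones, contribute $O(|\nu_A|/s_A)$ per line and $O(|\nu_A|)$ at the kinks.
As $s_A\le2h$, their $\ell^1$ norm is $O(h|\nu_A|/s_A)$. We bound the quadratic
term of $\hE$ by the number of non-integer pixels and get from
\eqref{eq:rampcost} that
\[
\hE\Bigl(\sum_Aw_A\Bigr)\lesssim hT\bar e.
\]

We show that $v=r-\sum_Aw_A(\cdot,0)$ satisfies \eqref{eq:v}. It agrees with $r$
at the knots, and its differences are bounded by \eqref{eq:rampcost} and
$e(p),e(p')\le T\bar e$. Let $i$ belong to a light interval $[k,k']$ but to none
of the intervals $A$ or $A-c_A$. This excludes only $O(T\bar e)$ points of
$\{0,\dots,L\}$. For $A$ in the list of $[k,k']$, the value $w_A(i,0)$ is
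$-\nu_A$ if $A$ lies to the right of $i$, and zero otherwise. The heights to the
right of $i$ add up to $(\nu(k')-\nu(i))-\nu(k')=-\nu(i)$. Therefore
\[
|v(i)|=|r(i)-\nu(i)|\le\cd{p(i)}+\cd{p'(i)},
\]
and \eqref{eq:v} follows. The function $w_1=w_v+\sum_Aw_A$, taken modulo one,
has the required properties.
\end{proof}

\subsection{Differences across the cut}

We allow $\gamma=0$, so the differences across the cut need not have small
variation along it. A discrete wave identity shows that they are nevertheless
close to a piecewise affine signal.

\begin{lemma}\label{lem:normal}
One can list in time $2^{O(m)}(nQ)^{O(g)}$ a set $\Psi$ of cyclic signals on
$\{0,\dots,L-1\}$ with the following property. For every $u\colon S\to\Gamma$
and $\psi=D_2u(\cdot,0)$ there is $\psi'\in\Psi$ with
\[
b\sum\cd{\psi-\psi'}+\sum\cd{\psi-\psi'}^2\lesssim\Theta+\Theta'+\zeta.
\]
\end{lemma}

\begin{proof}
\emph{1. Local affine approximation.} Let $u_{11},u_{22}$ be the centered second
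differences in the two directions. The function $F=D_1u-D_2u$ satisfies
$F(i,j)-F(i-1,j-1)=(u_{11}-u_{22})(i,j)$. Summing this along a diagonal, and
$u_{22}$ along a line, gives
\begin{equation}\label{eq:wave}
\begin{split}
\psi(i+s)-\psi(i)={}&D_1u(i+s,s)-D_1u(i,0)\\
&-\sum_{j=1}^s\bigl((u_{11}-u_{22})(i+j,j)+u_{22}(i+s,j)\bigr).
\end{split}
\end{equation}
All coefficients are integers, so this identity holds in $\T$.

For $0\le t<T$ let $P_t=\{k_t,\dots,k_{t+1}-1\}$ and $W_t=P_{t-1}\cup P_t$, where
$P_{-1}=\emptyset$. Fix $W=W_t$, with $H<3h$ points and first point $i_0$. Put
$c_s=D_1u(i_0,s)-D_1u(i_0,0)$ and
\[
\omega_0=\sum_{i\in W}\cd{u_{11}(i,0)},\qquad
\omega_j=\sum_{i\in W}\bigl(\cd{u_{11}(i,j)}+\cd{u_{22}(i,j)}\bigr),
\quad1\le j<H.
\]
By \eqref{eq:wave}, we have for $1\le s<H$ that
\[
\sum_{i:\,i,i+s\in W}\cd{\psi(i+s)-\psi(i)-c_s}
\le H(\omega_0+\omega_s)+2\sum_{j\ge1}\omega_j.
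\]
We sum over $s$ and apply Lemma~\ref{lem:aff}\,ii). This yields an affine signal
$\varphi_t(i)=\xi_t+\theta_t(i-k_t)$ whose error
$\eta_t=\sum_{W_t}\cd{\psi-\varphi_t}$ is $O(H\omega_0+\sum_{j\ge1}\omega_j)$.
Thus $X=\sum_t\eta_t$ satisfies $bX\lesssim\Theta$.

If $\Theta>gbh$, we replace by zero every $\varphi_t$ with $h\cd{\theta_t}>1$.
For such $t$, Lemma~\ref{lem:aff}\,i) gives
$h\lesssim\sum_{W_t}\cd{\varphi_t}^2\lesssim\eta_t+\sum_{W_t}\cd\psi^2$, while
the new error is at most $3h/2$. We keep the notation $\varphi_t,\eta_t,X$ after
this change. Since $\sum\cd\psi^2\le2E_{S_0}(u)$, we have in both cases
\begin{equation}\label{eq:X}
bX\lesssim\Theta+\Theta',\qquad X\le\tfrac32Th.
\end{equation}

\emph{2. Encoding.} For $t\ge1$ let
$d_t=\cd{\xi_t-\xi_{t-1}-h\theta_{t-1}}+h\cd{\theta_t-\theta_{t-1}}$. Applying
Lemma~\ref{lem:aff}\,i) to $\varphi_t-\varphi_{t-1}$ on $P_{t-1}$ and summing, we
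get
\[
\sum_t\min\{1,d_t\}\lesssim X/h.
\]
Call $t$ a \emph{break} if $d_t>3$. If $\Theta>gbh$, there is no break, because
$h\cd{\theta_t}\le1$ for all $t$. Otherwise the number of breaks is
$O(X/h)=O(\Theta/(bh))=O(g)$.

Let $K=\min\{Q,\lceil Th/X\rceil\}$, with $K=Q$ if $X=0$. Then $KX\lesssim Th$
and $Th/K\le X+n/Q$. Round $\xi_t$ to a multiple of $1/K$ and $\theta_t$ to a
multiple of $1/(Kh)$, and call the resulting signals $\bar\varphi_t$. They
satisfy
\begin{equation}\label{eq:round}
\sum_t\sum_{P_t}\cd{\psi-\bar\varphi_t}\lesssim X+n/Q.
\end{equation}
If $t$ is not a break, then $\bar\varphi_t$ is determined by
$\bar\varphi_{t-1}$ and two integers of size $O(1+Kd_t)$. The moduli of all these
integers add up to $O(T+KX/h)=O(T)$, which leaves $2^{O(m)}$ possibilities. In
addition we record $K$, the set of breaks, and $\bar\varphi_t$ for $t=0$ and at
each break. So the sequence $(\bar\varphi_t)$ belongs to a list of size
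$2^{O(m)}(nQ)^{O(g)}$ that can be generated without knowing $u$. Let $\Psi$
consist of the signals which, for some sequence in this list, equal either
$\bar\varphi_t$ or zero on each $P_t$.

\emph{3. The quadratic term.} On $P_t$ let $\psi'$ be whichever of
$\bar\varphi_t$ and zero has the smaller error $\sum_{P_t}\cd{\psi-\psi'}$. The
linear term of the assertion is bounded by \eqref{eq:X} and \eqref{eq:round}.
Moreover, $\sum_{P_t}\cd{\psi'}\le2\sum_{P_t}\cd\psi$. By
Lemma~\ref{lem:aff}\,i) and the Cauchy--Schwarz inequality,
$\sum_{P_t}\cd{\psi'}^2\lesssim\sum_{P_t}\cd\psi^2$. Hence
$\sum\cd{\psi-\psi'}^2\lesssim E_{S_0}(u)\le\Theta$.
\end{proof}

Together the two lemmas give the patching result.

\begin{proposition}\label{prop:patch}
One can list in time $2^{O(m)}(nQ)^{O(g)}$ a dictionary
$\mathcal D_L\subset\Gamma^{S_0}$ with the following property. For every
$u\colon S\to\Gamma$ there is $w\colon\Z^2\to\Gamma$, supported in $U$, such that
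\[
(u+w)|_{S_0}\in\mathcal D_L\qquad\text{and}\qquad
\hE(w)\lesssim\Theta+\Theta'+\zeta.
\]
\end{proposition}

\begin{proof}
Take $w_1$ and $\psi'$ from Lemmas~\ref{lem:values} and~\ref{lem:normal}. Adding
$w_1$ does not change $\psi$. Let $w_2(i,1)=\psi'(i)-\psi(i)$ for
$1\le i\le L-1$, and $w_2=0$ elsewhere. Since $a\le b$, we have
$\hE(w_2)\lesssim b\sum\cd{w_2}+\sum\cd{w_2}^2$. Let $w$ be $w_1+w_2$ rounded
down to $\Gamma$. The bound on $\hE(w)$ follows. The first line of
$(u+w)|_{S_0}$ is in $\mathcal P$. The second is the sum of the first and the
rounded signal $\psi'$, except for four end values. We let $\mathcal D_L$ consist
of all pairs of lines of this form.
\end{proof}

For cuts of length at most four, the dictionary consists of all $\Gamma$-valued
functions on the cut, and we take $h=2$ and $w=0$. The same dictionaries are used
for cuts in the other coordinate direction. We call their elements \emph{words}.

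\section{Approximation scheme}\label{sec:alg}

Let the weights be $\kappa$-balanced, let $0<\varepsilon\le\frac1{24}$, and put
\[
g=\lceil C_2\kappa^2/\varepsilon\rceil,\qquad m=g\lceil\log_2(2n)\rceil,
\]
where $C_2\ge100$ is a sufficiently large absolute constant. All dictionaries can
then be listed in time $(nQ)^{O(g)}$.

\subsection{Simple corrections}

Let $B$ be a rectangle whose longer side has $\ell=\ell(B)$ pixels. Its
\emph{frame} $\partial B$ consists of the two outermost lines on each side of $B$
that is not part of the image boundary. Put $B^\circ=B\setminus\partial B$. Every
term of $J$ that involves a pixel of $B^\circ$ belongs to $J_B$.

If $\ell>g$, a \emph{cut} of $B$ is a pair $S_0$ of consecutive lines $j,j+1$
orthogonal to a longest side, with $\ell/3\le j\le2\ell/3$. It splits $B$ into
rectangles $B',B''$ with $B'\cap B''=S_0$, and
\begin{equation}\label{eq:split}
J_B=J_{B'}+J_{B''}-J_{S_0}.
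\end{equation}
Fix a $\Gamma$-valued image $x$. A $\Gamma$-valued correction $u$ is
\emph{simple on $B$} if one of the following holds:
\begin{enumerate}
\item[a)] $\ell(B)\le g$;
\item[b)] $x+u=0$ on $B^\circ$;
\item[c)] for some cut $S_0$ of $B$, the restriction $u|_{S_0}$ is a word, and
$u$ is simple on $B'$ and $B''$.
\end{enumerate}
It is \emph{simple} if it is simple on the whole image.

Only $O(\ell)$ terms of $J_B$ meet the frame. So there is an absolute constant
$C_0$ with $J_B(y)\le C_0(\ell^2+b\ell)$ whenever $y=0$ on $B^\circ$. We call $x$
\emph{tame} if $J_B(x)\le C_0(\ell^2+b\ell)+1$ for all $B$. If this fails for
some $B$, then setting $x$ to zero on $B^\circ$ lowers $J$ by at least one.

\begin{proposition}\label{prop:structure}
Let $x$ be tame. For every $\Gamma$-valued image $y$ there is a simple $u$ with
\[
J(x+u)\le J(y)+\varepsilon\bigl(J(x)+J(y)\bigr)+O(n\zeta).
\]
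\end{proposition}

\begin{proof}
We modify $y$ recursively, starting with the whole image, until $y-x$ is simple.
While treating $B$ we change only pixels of $B^\circ$, so words on earlier cuts
are preserved. Write $\Phi_B=J_B(x)+J_B(y)$ for the current $y$.

If $\ell\le g$, we stop. If $J_B(y)>C_0(\ell^2+b\ell)$, we set $y=0$ on
$B^\circ$, which lowers $J(y)$, and stop. In the remaining case
\begin{equation}\label{eq:dens}
\Phi_B\lesssim\ell^2+b\ell.
\end{equation}
The cuts of $B$ have length at most $\ell$, so the number $h$ of
Section~\ref{sec:patch} satisfies $h\le2+\ell/m\le3\ell/g$. The strip $S$ of each
cut thus lies in $B$, and $U\subset B^\circ$. There are at least $\ell/4$
parallel cuts. Each term of $\Phi_B$ lies in at most two of them and in $O(h)$ of
their strips. By averaging, some cut satisfies
\[
h\Phi_{S_0}+\Phi_S\lesssim\frac h\ell\,\Phi_B.
\]
Apply Proposition~\ref{prop:patch} to $y-x$ on this cut. By \eqref{eq:EJ}, we
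have $\Theta\lesssim\kappa h\Phi_B/\ell$ and
$\Theta'\lesssim\kappa b\Phi_B/\ell$. If $\Theta'\ne0$, then \eqref{eq:Theta} and
\eqref{eq:dens} give $g\lesssim\kappa(\ell/b+1)$. For large $C_2$ this implies
$b/\ell\le C\kappa/g$, with an absolute constant $C$ independent of $C_2$.

Replace $y$ by $y+w$. After enlarging $C$, we obtain from \eqref{eq:pert} and
\eqref{eq:split} that
\begin{equation}\label{eq:step}
J(y+w)-J(y)\le\delta_B\Phi_B+C\zeta,\qquad
\Phi_{B'}+\Phi_{B''}\le(1+\delta_B)\Phi_B+C\zeta.
\end{equation}
Here $\Phi_{B'},\Phi_{B''}$ refer to the new image, $\Phi_B$ refers to the old
one, and
\[
\delta_B=C\kappa\Bigl(\frac1m+\frac1\ell
+\frac b\ell\,\mathbf 1_{\{b/\ell\le C\kappa/g\}}\Bigr).
\]
We continue with $B'$ and $B''$. Changes made in one of them do not affect the
other.

Along a branch of the recursion, $\ell$ does not increase, and it shrinks at
least by the factor $3/4$ in any two steps. So a branch has $O(\log(2n))$ cuts,
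and the last two terms of $\delta_B$ are summed by geometric series. Along every
branch we therefore have
\[
\sum\delta_B\lesssim\kappa\Bigl(\frac{\log(2n)}m+\frac1g+\frac\kappa g\Bigr)
\lesssim\frac{\kappa^2}g,
\]
and $\prod(1+\delta_B)\le1+\varepsilon$ if $C_2$ is large.

Let $\Lambda_B$ be the largest such product over the branches starting at $B$,
and let $n_B$ be the number of cuts made in $B$. By \eqref{eq:step} and induction
from the leaves, treating $B$ increases $J(y)$ by at most
$(\Lambda_B-1)\Phi_B+C\Lambda_Bn_B\zeta$. The sets $B^\circ$ of the leaves are
nonempty and disjoint, so there are at most $n$ cuts. The assertion follows.
\end{proof}

\begin{lemma}\label{lem:dp}
A minimizer of $J(x+u)$ over all simple $u$ can be computed in time
$(nQ)^{O(g)}$.
\end{lemma}

\begin{proof}
For $\sigma\colon\partial B\to\Gamma$, let $V(B,\sigma)$ be the minimum of
$J_B(x+u)$ over all $u$ that are simple on $B$ and equal $\sigma$ on
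$\partial B$. If $\ell(B)\le g$, we compute it line by line, with two consecutive
lines as the state, in time $Q^{O(g)}$. Otherwise, by \eqref{eq:split}, it is the
minimum of the value given by b) and the numbers
\[
V(B',\sigma')+V(B'',\sigma'')-J_{S_0}(x+\omega).
\]
Here $S_0$ runs through the cuts of $B$, and $\omega$ through the words on $S_0$
that agree with $\sigma$ on $S_0\cap\partial B$. The frame values
$\sigma',\sigma''$ are read off from $\sigma$ and $\omega$.

The whole image has an empty frame. In every state reached from it, each of the
at most four sides of the frame carries a segment of a word. Hence there are only
$(nQ)^{O(g)}$ states, and each has $(nQ)^{O(g)}$ transitions. A minimizer is
recovered by backtracking.
\end{proof}

\subsection{The algorithm}

Proposition~\ref{prop:structure} loses $\varepsilon J(x)$, which may be much more
than $\varepsilon J^*$. This loss is removed by iteration. Below, $C_3$ is a
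sufficiently large absolute constant.

\medskip
\noindent\textbf{Algorithm 1.}
\begin{enumerate}
\item Reduce the weights by Lemma~\ref{lem:cap}. Steps 2 to 4 use the reduced
weights.
\item Let $Q$ be the least power of two with $Q\ge C_3(1+b)n^2/\varepsilon^3$.
List the dictionaries and set $x=0$.
\item Repeat $\log_2Q$ times:
\begin{enumerate}
\item while some rectangle $B$ violates tameness, set $x=0$ on $B^\circ$;
\item compute a best simple $u$ by Lemma~\ref{lem:dp}, and replace $x$ by $x+u$
if this lowers $J$.
\end{enumerate}
\item Replace $x$ by the image $\hat x$ of Lemma~\ref{lem:small} if this lowers
$J$.
\item Return the image $\bar x$ of Lemma~\ref{lem:cap}.
\end{enumerate}

\begin{theorem}\label{thm:main}
Let $f\in\T^{N\times M}$ be arbitrary rational data, let the weights be rational
and $\kappa$-balanced, and let $\varepsilon\in(0,1)$. Algorithm~1, run with
$\varepsilon/48$, deterministically returns an image $x$ with
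\[
J(x)\le(1+\varepsilon)\min_{y\in\T^{N\times M}}J(y).
\]
Its running time is $(2NM/\varepsilon)^{O(\kappa^2/\varepsilon)}$ times a
polynomial in the input length. The constant in the exponent is absolute.
\end{theorem}

\begin{proof}
We show that the algorithm run with $\varepsilon\le\frac1{24}$ has ratio
$1+48\varepsilon$. By Lemma~\ref{lem:cap} it suffices to prove this for the
reduced weights. Rounding a minimizer gives a $\Gamma$-valued $y$ with
$J(y)\le J^*+O(\zeta)$. Let $x^{(k)}$ be the image after $k$ rounds of step 3. By
Proposition~\ref{prop:structure},
\[
J(x^{(k+1)})\le(1+\varepsilon)J^*+\varepsilon J(x^{(k)})+O(n\zeta).
\]
Since $J(x^{(0)})\le n$, we obtain for $k=\log_2Q$ and large $C_3$ that
\[
J(x^{(k)})\le\frac{1+\varepsilon}{1-\varepsilon}J^*+\frac nQ+O(n\zeta)
\le(1+4\varepsilon)J^*+\varepsilon^3.
\]
If $J^*\ge\varepsilon^2$, this is at most $(1+5\varepsilon)J^*$. Otherwise step 4
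gives the ratio $1+48\varepsilon$ by Lemma~\ref{lem:small}.

After step 1 we have $b\le(2500n^2)^6$, so $Q=(2n/\varepsilon)^{O(1)}$. Each
change in step 3(a) lowers $J$ by at least one, so there are at most $n$ such
changes in total. The time bound now follows from Proposition~\ref{prop:patch}
and Lemma~\ref{lem:dp}.
\end{proof}

\section{Hardness of the second order model}\label{sec:hard}

We finally show that the dependence on $\varepsilon$ cannot be made polynomial.
We use two known facts. Computing the independence number of a planar graph of
maximum degree three is NP-hard \cite{GJ}. A subdivision of such a graph can be
embedded in a square grid in polynomial time \cite{Val}.

\begin{theorem}\label{thm:hard}
There is a rational constant $\tau>0$ such that, for the $1$-balanced weights
$\alpha_1=\alpha_2=\gamma=0$ and $\beta_1=\beta_2=\tau$, it is NP-hard to find
$x$ with $J(x)\le(1+\tau^2/n)J^*$. In particular, unless
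$\mathrm P=\mathrm{NP}$, no algorithm achieves the ratio $1+\varepsilon$ in time
polynomial in the input length and $1/\varepsilon$.
\end{theorem}

\begin{proof}
A \emph{stencil} $s$ is a horizontal or vertical triple of consecutive pixels.
Let $w_s$ be the image with entries $1,-2,1$ on $s$ and zero elsewhere. The
regularizer is $\tau\sum_s\cd{w_s\cdot x}$.

\emph{1. Layout.} Consider the wall graph with nodes at the pixels $(16k,6l)$,
all horizontal edges, and a vertical edge from $(16k,6l)$ to $(16k,6l+6)$
whenever $k+l$ is even. It arises from the square grid by splitting every vertex
into two adjacent nodes. Hence, given a planar graph $G_0$ of maximum degree
three, we can embed a subdivision of $G_0$ in a wall of polynomial size. After
refining the grid, each subdivided edge contains a horizontal wall edge. We leave
a margin of ten pixels around the layout.

We select two kinds of stencils, called \emph{spins} and \emph{links}. At each
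used node we center a horizontal spin. Along each used edge we center stencils
parallel to it at the following distances from its first node:
\[
\begin{array}{l|l|l}
\text{edge}&\text{links}&\text{spins}\\\hline
\text{vertical}&1,5&3\\
\text{horizontal, first pattern}&2,6,10,14&4,8,12\\
\text{horizontal, second pattern}&2,5,8,11,14&3,6,9,12
\end{array}
\]
The spins are pairwise disjoint, and so are the links. Each link meets exactly
two spins. So spins and links are the vertices and edges of a subdivision $G_1$
of $G_0$. Using the two horizontal patterns, we make every edge of $G_0$ into a
path of odd length. Replacing an edge by a path of length $2k+1$ raises the
independence number by $k$. It thus suffices to determine the independence number
$\iota(G_1)$.

The Gram matrix of the selected vectors $w_s$ has diagonal entries $6$, and the
moduli of the other entries in each row add up to at most $5$. Hence any values
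of $w_s\cdot f$ can be prescribed on the selected stencils, with $\|f\|_\infty$
bounded by a constant times their maximum modulus.

\emph{2. Nondegenerate data.} For each unselected stencil $s$ there is an integer
image $\phi_s$ of bounded size, supported within bounded distance of $s$, which
is orthogonal to all selected stencils and has $w_s\cdot\phi_s\ne0$. There are
three cases.

If $s$ contains a pixel outside all selected stencils, take the indicator of that
pixel. If $s$ is vertical and centered at distance $2$ or $4$ on a used vertical
edge, take the values $1,2,1$ on $s$. Otherwise $s$ is horizontal and lies in a
row of the wall. In this row take the hat function with kinks at the center of
$s$ and at the nearest unselected centers on either side, which are at distance
at most three. If the hat is nonzero at a node with a used vertical edge, assign
half of that value to the adjacent pixel of this edge. Then clear denominators.

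Start with a real image $f_0$ such that $w_s\cdot f_0$ equals $\frac12$ on spins
and $0$ on links. For each unselected $s$ in turn, add a multiple of $\phi_s$ to
$f_0$. Choose it so that all $O(1)$ stencils $t$ with $w_t\cdot\phi_s\ne0$ have
$\operatorname{dist}(w_t\cdot f_0,\frac12\Z)\ge c_1$. As the numbers
$w_t\cdot\phi_s$ are bounded nonzero integers, this is possible with an absolute
$c_1>0$ and multipliers from a fixed finite set of rationals. At the end the
bound holds for all unselected stencils.

Let $c=\sum\pm w_s$, summed over the unselected stencils, with the sign of the
representative of $w_s\cdot f_0$ in $(-\frac12,\frac12)$. For selected $s$ put
$y_s=c\cdot w_s+\eta_s$. Here $\eta_s=0$ on links, and bounded values $\eta_s$ on
spins are fixed below. Choose a bounded $f_1$ with $w_s\cdot f_1=y_s$ for all
selected $s$, and let $f=f_0+\tau f_1$ modulo one.

\emph{3. The minimum.} If $\tau$ is a sufficiently small absolute constant, then
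for $\|v\|_\infty\le16$ we have $J(f+\tau v)=\mathrm{const}+\tau^2F(v)$, where
\[
F(v)=\tfrac12\|v\|_2^2+c\cdot v-\sum_{\text{spins }s}|y_s+w_s\cdot v|
+\sum_{\text{links }z}|y_z+w_z\cdot v|.
\]
Here and below, the additive constants are computable in polynomial time. The
regularizer is $8\tau$-Lipschitz in each pixel. Resetting one pixel to its data
value therefore shows that every minimizer of $J$ has the form $f+\tau v$ with
$\|v\|_\infty\le16$. In the same way every minimizer of $F$ has
$\|v\|_\infty\le16$. Thus $J^*=\mathrm{const}+\tau^2\min F$.

Write $-|t|=\min_{\sigma=\pm1}\sigma t$ on spins and $|t|=\max_{|p|\le1}pt$ on
links. For fixed $\sigma$ we may exchange the minimum over $v$ with the maximum
over $p$. This gives
\[
\min F=-\tfrac12\|c\|_2^2+\min_\sigma\max_p\Bigl(\sum_s\eta_s\sigma_s
-\tfrac12\Bigl\|\sum_s\sigma_sw_s+\sum_zp_zw_z\Bigr\|_2^2\Bigr).
\]
Let the link $z$ join the spins $s,s'$, and put $o=w_z\cdot w_s$ and
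$o'=w_z\cdot w_{s'}$. As $|o|+|o'|\le5$, the maximum over $p_z$ is attained at
$-(o\sigma_s+o'\sigma_{s'})/6\in[-1,1]$. It contributes
$(o\sigma_s+o'\sigma_{s'})^2/12$.

Let $\chi_s=\pm1$ be the checkerboard color of the center of $s$. The entries of
every stencil alternate in sign, so $oo'=\chi_s\chi_{s'}\omega_z$ with
$\omega_z\ge1$. Put $\xi_s=(1+\chi_s\sigma_s)/2\in\{0,1\}$. The contribution of
$z$ is $\frac23\omega_z\xi_s\xi_{s'}$ plus an affine function of $\xi$ with
bounded coefficients. We can therefore choose bounded $\eta_s$ such that
\[
\min F=\mathrm{const}+\frac23\min_\xi\Bigl(\sum_{z=ss'}\omega_z\xi_s\xi_{s'}
-\sum_s\xi_s\Bigr)=\mathrm{const}-\frac23\,\iota(G_1).
\]
The last equality holds because deleting an endpoint of an edge inside
$\{\xi=1\}$ never increases the bracket. Since $J^*\le n/8$, an image with
$J(x)\le(1+\tau^2/n)J^*$ determines $J^*$ up to $\tau^2/8$, and hence determines
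$\iota(G_1)$.
\end{proof}

\section{Conclusions}\label{sec:concl}

For $\kappa$-balanced weights with fixed $\kappa$, denoising with absolute cyclic
differences of first and second order admits a polynomial time approximation
scheme. It admits no fully polynomial one unless $\mathrm P=\mathrm{NP}$. The
scheme needs no assumption on the data, the noise or the size of the weights.

The guarantee concerns the value of the functional and not the distance to a
minimizer. The exponent in the running time is large, so Algorithm~1 is not a
practical substitute for proximal methods. We leave open whether a running time
$C(\varepsilon,\kappa)\,n^{O(1)}$ is possible and whether condition
\eqref{eq:bal} can be dropped. The patching argument uses the group structure of
the circle and the fact that cuts are one-dimensional. Curved target manifolds
and volume data will require further ideas.

\begin{thebibliography}{99}\small
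\bibitem{Aro} S.~Arora. Polynomial time approximation schemes for Euclidean
traveling salesman and other geometric problems. \emph{J. ACM} 45, 1998.
\bibitem{BBSW} M.~Ba\v c\'ak, R.~Bergmann, G.~Steidl, A.~Weinmann. A second order
nonsmooth variational model for restoring manifold-valued images.
\emph{SIAM J. Sci. Comput.} 38, 2016.
\bibitem{Bak} B.~S. Baker. Approximation algorithms for NP-complete problems on
planar graphs. \emph{J. ACM} 41, 1994.
\bibitem{BB} R.~Beinert, J.~Bresch. Denoising sphere-valued data by relaxed total
variation regularization. arXiv:2404.13181, 2024.
\bibitem{BLSW} R.~Bergmann, F.~Laus, G.~Steidl, A.~Weinmann. Second order
differences of cyclic data and applications in variational denoising.
\emph{SIAM J. Imaging Sci.} 7, 2014. arXiv:1405.5349.
\bibitem{BW} R.~Bergmann, A.~Weinmann. A second order TV-type approach for
inpainting and denoising higher dimensional combined cyclic and vector space
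data. arXiv:1501.02684, 2015.
\bibitem{BLR} M.~Blum, M.~Luby, R.~Rubinfeld. Self-testing/correcting with
applications to numerical problems. \emph{J. Comput. System Sci.} 47, 1993.
\bibitem{Con} L.~Condat. Tikhonov regularization of circle-valued signals.
\emph{IEEE Trans. Signal Process.} 70, 2022.
\bibitem{CS} D.~Cremers, E.~Strekalovskiy. Total cyclic variation and
generalizations. \emph{J. Math. Imaging Vis.} 47, 2013.
\bibitem{DI} J.~D\'avila, R.~Ignat. Lifting of BV functions with values in $S^1$.
\emph{C. R. Math. Acad. Sci. Paris} 337, 2003.
\bibitem{GJ} M.~R. Garey, D.~S. Johnson. The rectilinear Steiner tree problem is
NP-complete. \emph{SIAM J. Appl. Math.} 32, 1977.
\bibitem{HW} M.~Holler, A.~Weinmann. Non-smooth variational regularization for
processing manifold-valued data. arXiv:1909.08921, 2019.
\bibitem{Hy} D.~H. Hyers. On the stability of the linear functional equation.
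\emph{Proc. Natl. Acad. Sci. USA} 27, 1941.
\bibitem{Ish} H.~Ishikawa. Exact optimization for Markov random fields with
convex priors. \emph{IEEE Trans. Pattern Anal. Mach. Intell.} 25, 2003.
\bibitem{KT} J.~Kleinberg, \'E.~Tardos. Approximation algorithms for
classification problems with pairwise relationships: metric labeling and Markov
random fields. \emph{J. ACM} 49, 2002.
\bibitem{KTK} M.~K. Kozlov, S.~P. Tarasov, L.~G. Khachiyan. The polynomial
solvability of convex quadratic programming.
\emph{USSR Comput. Math. Math. Phys.} 20, 1980.
\bibitem{LSKC} J.~Lellmann, E.~Strekalovskiy, S.~Koetter, D.~Cremers. Total
variation regularization for functions with values in a manifold.
\emph{Proc. ICCV}, 2013.
\bibitem{Luc} S.~Luckhaus. Partial H\"older continuity for minima of certain
energies among maps into a Riemannian manifold.
\emph{Indiana Univ. Math. J.} 37, 1988.
\bibitem{Mit} J.~S.~B. Mitchell. Guillotine subdivisions approximate polygonal
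subdivisions. \emph{SIAM J. Comput.} 28, 1999.
\bibitem{ROF} L.~I. Rudin, S.~Osher, E.~Fatemi. Nonlinear total variation based
noise removal algorithms. \emph{Physica D} 60, 1992.
\bibitem{SWU} M.~Storath, A.~Weinmann, M.~Unser. Exact algorithms for $L^1$-TV
regularization of real-valued or circle-valued signals.
\emph{SIAM J. Sci. Comput.} 38, 2016.
\bibitem{Val} L.~G. Valiant. Universality considerations in VLSI circuits.
\emph{IEEE Trans. Comput.} 30, 1981.
\bibitem{WDS} A.~Weinmann, L.~Demaret, M.~Storath. Total variation regularization
for manifold-valued data. \emph{SIAM J. Imaging Sci.} 7, 2014.
\end{thebibliography}

\end{document}
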